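# When Label-Sharing Task Interpolation Penalizes Adaptation and Needs More Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task interpolation (MLTI) mixes the features and labels of meta-training tasks in order to curb memorization when tasks are few. Its theory, however, does not say which representation the mixed objective prefers. We study this question for the label-sharing rule, with squared loss, an exact inner loop and unlimited samples per task. For features that satisfy a regularity condition, we prove that interpolation adds to the loss at least an explicit fraction of whatever the learner gains by adapting. The fraction is optimal and dimension-free, and the bound holds even for arbitrary nonlinear heads. For affine heads and regular features, we also find the exact worst-case bias with unlimited tasks. We then construct a Gaussian model with $r$ relevant and $D$ nuisance coordinates that vanilla meta-learning solves from $r$ tasks. With one linear feature, MLTI passes from memorization to recovery at a sharp threshold in the number $n$ of tasks. With any fixed number $w\ge r\ge3$ of linear features, uniformly drawn task pairs and Beta weights, MLTI can explain only $O(1/r)$ of the test variance, for any $n\to\infty$ with $n=o(D)$.

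## 1 Introduction

A meta-learner is meant to solve a new task by reading its support set. When the meta-training tasks are few, it may instead recognize each task from the inputs and recall the answer (Yin et al., 2020). Yao, Zhang and Finn (2022a) proposed MLTI as a remedy. It draws two tasks, mixes their hidden features, and trains on the result as a new task. If the tasks share a label space, as in pose prediction, the labels are mixed with the same weights.

Their analysis approximates the mixed loss by the ordinary loss plus a quadratic regularizer. It then bounds the generalization gap of predictors for which the regularizer is small. Mixing across tasks enlarges the regularizer, so they conclude that it generalizes better than mixing within a task or not mixing. One would like to strengthen this conclusion in two ways. The excess risk should vanish as tasks accumulate, and MLTI should need no more tasks than vanilla meta-learning. We show that neither holds in general for the label-sharing rule.

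The reason is that one head must serve both parents of a mixed task. If the parents need different heads, it cannot fit either of them. The encoder is therefore rewarded for features that make adaptation unnecessary. With few tasks, memorization is an easy way to obtain such features.

All our results use squared loss, an exact inner loop and unlimited samples per task. We make three contributions:

1. We determine the optimal constant with which interpolation penalizes adaptation, for any number of parents and any weights (Theorem 1). Affine heads require only a condition on the feature covariances. Arbitrary heads require bounded Fisher information, together with strong log-concavity or a Poincaré inequality.
2. For affine heads, under the same covariance condition, we find the exact worst-case share of explained variance that MLTI loses with unlimited tasks (Theorem 2).
3. We give a linear Gaussian model in which interpolation raises the required number of tasks from a constant to nearly the input dimension. We locate the threshold exactly for one feature (Theorem 3). For uniformly drawn pairs, we show that no fixed amount of extra width repairs the failure (Theorem 4).

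## 2 Preliminaries

**Problem statement.** A task is a distribution of pairs $(x,y)$ with $y\in\mathbb R$. A shared encoder $h$ produces features $H=h(x)\in\mathbb R^w$, and a task-specific head $g$ maps them to a prediction. Features and labels have finite second moments. The head class $\mathcal G$ consists either of all affine functions (*affine heads*) or of all Borel functions (*arbitrary heads*).

Task indices $i$ are drawn from a finitely supported distribution $Q$, such as the uniform distribution on the meta-training tasks. We write $\mathbb E_i$ and $\operatorname{Var}_i$ for moments within task $i$. The variance of a vector means the trace of its covariance. The vanilla objective is
$$
L_{\rm van}(h)=\mathbb E_{i\sim Q}\ \inf_{g\in\mathcal G}\ \mathbb E_i\,(Y-g(H))^2 .
$$

**Label-sharing interpolation.** Fix convex weights $\lambda=(\lambda_1,\dots,\lambda_k)$. Draw tasks $i_1,\dots,i_k$ independently from $Q$, and draw independent examples $(H_l,Y_l)$ from them. The interpolated example is $(\sum_l\lambda_lH_l,\sum_l\lambda_lY_l)$. MLTI is the case $k=2$ with a Beta-distributed $\lambda_1$ (Yao et al., 2022a, Eqn. (4)). Put
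$$
p_l=\lambda_l^2/|\lambda|^2,\qquad a_l=\sqrt{p_l},
$$
so that $\sum_lp_l=1$. The loss after adaptation is $|\lambda|^2L_\lambda(h)$, where
$$
L_\lambda(h)=\mathbb E_{i_1,\dots,i_k\sim Q}\ \inf_{g\in\mathcal G}\ \mathbb E\Big(\sum_la_lY_l-g\Big(\sum_la_lH_l\Big)\Big)^2 .
$$
For random weights, define the average $\overline{\mathbb E}F=\mathbb E[|\lambda|^2F(\lambda)]/\mathbb E|\lambda|^2$. Up to a constant factor, the MLTI objective is
$$
L_{\rm mix}(h)=\overline{\mathbb E}L_\lambda(h).
$$

**Scope.** The infimum over $g$ models an exact inner loop with unlimited support data. An inner loop that selects a head in $\mathcal G$ from an independent support set can only incur a larger loss. Our lower bound on the objective therefore also covers finitely many shots and gradient steps. Statements about the learned encoder concern global minimizers of the exact objective. We do not analyze the non-label-sharing rule or CutMix.

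## 3 Adaptation under Task Interpolation

We first measure how much an encoder relies on adaptation.

**Definition 1 (adaptation gain).** *The shared-head loss and the adaptation gain of $h$ are*
$$
L_{\rm sh}(h)=\min_{\phi\in\mathbb R^w}\mathbb E_{i\sim Q}\operatorname{Var}_i(Y-\phi^\top H),\qquad \Delta(h)=L_{\rm sh}(h)-L_{\rm van}(h)\ge0 .
$$

Thus $L_{\rm sh}$ uses one linear readout for all tasks and adapts only an offset. If $\Delta(h)=0$, the support set is needed at most for that offset.

Next, we need a condition that prevents a head from undoing the interpolation. Consider two equally likely tasks with $H$ uniform on $\{\pm1\}$, and with labels $Y=H$ and $Y=-H$. For two unequal positive weights, the mixed feature reveals both parents. Arbitrary heads then achieve $L_\lambda=0$, although $\Delta=1$.

**Definition 2 (regular encoder).** *Let $\kappa\ge1$. An encoder is $\kappa$-regular if, after one invertible linear change of feature coordinates, the following holds in every task.*

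- *For affine heads: $I\preceq\operatorname{Cov}_i(H)\preceq\kappa I$.*
- *For arbitrary heads: $H$ has a density $e^{-V_i}$, with $V_i$ smooth on $\mathbb R^w$ and $\mathbb E_i[\nabla V_i\nabla V_i^\top]\preceq I$. In addition, either $\nabla^2V_i\succeq I/\kappa$ everywhere, or $\operatorname{Var}_iG\le\frac\kappa2\mathbb E_i|\nabla G|^2$ for all smooth Lipschitz $G$.*

Gaussian features with covariances between $I$ and $\kappa I$ satisfy both versions. Neither version restricts the feature means or the dependence of the labels on the features.

Our results are expressed through one family of constants. For $t>0$, let
$$
c_t(\lambda)=\sum_{l=1}^k\frac{p_l(1-p_l)}{t\,p_l+1-p_l}\in[0,1),\qquad \bar c_t=\overline{\mathbb E}\,c_t(\lambda).
$$
Equal weights give $c_t=(k-1)/(k-1+t)$. Pairs give $c_1=2p_1p_2$. For $\mathrm{Beta}(2,2)$, a choice used by Yao et al. (2022a), direct integration gives $\bar c_1=5\pi/4-11/3\approx0.26$.

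## 4 Theoretical Analysis

We first compare the objectives, and then study their minimizers with unlimited and with few tasks. All proofs are in Appendix A.

### 4.1 The Penalty on Adaptation

Regularity enters only through the following lemma.

**Lemma 1.** *Let $h$ be $\kappa$-regular. For affine heads, let $G$ be affine. For arbitrary heads, let $G$ be an affine function plus a bounded smooth function with bounded derivatives. In every task,*
$$
|\mathbb E_i\nabla G|^2\ \le\ \operatorname{Var}_iG\ \le\ \kappa\Big(|\mathbb E_i\nabla G|^2+\tfrac12\operatorname{Var}_i\nabla G\Big).\tag{1}
$$

We combine it with two orthogonal decompositions, one over the mixed examples and one over the mixed tasks.

**Theorem 1.** *For either head class, every $\kappa$-regular encoder and every $\lambda$ satisfy*
$$
c_\kappa(\lambda)\,\Delta(h)\ \le\ L_\lambda(h)-L_{\rm van}(h)\ \le\ \Delta(h).
$$
*For affine heads, the upper bound improves to $c_{1/\kappa}(\lambda)\Delta(h)$. For every $\kappa$ and $\lambda$, both $c_\kappa(\lambda)$ and $c_{1/\kappa}(\lambda)$ are optimal among constants independent of the width and of the tasks.*

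For midpoints, the lower constant is $1/(1+\kappa)$. For affine heads and a common feature covariance, the two bounds coincide:
$$
L_{\rm mix}=(1-\bar c_1)L_{\rm van}+\bar c_1L_{\rm sh}.
$$
In that case MLTI is exactly a blend of meta-learning and joint training.

More generally, Theorem 1 gives $\bar c_\kappa L_{\rm sh}\le L_{\rm mix}\le L_{\rm sh}$ on $\kappa$-regular encoders. However expressive the inner loop is, the objective stays within a constant factor of the loss of one shared linear readout. Also, task-dependent shifts of the features change none of these losses. The between-task variance of the feature means, which enlarges the approximate regularizer of Yao et al. (2022a, Appendix B.3), has no effect once the head is refitted exactly.

### 4.2 Meta-Learning with Unlimited Tasks

Suppose that $Q$ is the true task distribution, so that $L_{\rm van}$ is the test risk. Normalize the labels so that $\mathbb E_{i\sim Q}\operatorname{Var}_iY=1$. Then $1-L_{\rm van}$ is the share of variance explained.

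**Theorem 2.** *Use affine heads, and let $\hat h$ minimize $L_{\rm mix}$ over a class $\mathcal H$ of $\kappa$-regular encoders. Then*
$$
1-L_{\rm van}(\hat h)\ \ge\ (1-\bar c_{1/\kappa})\,\sup_{h\in\mathcal H}\big(1-L_{\rm van}(h)\big).
$$
*The factor is optimal for every $\kappa$ and every weight distribution. Specifically, for each $\delta\in(0,\bar c_{1/\kappa})$, there are Gaussian tasks and a class of two $\kappa$-regular encoders on which vanilla meta-learning has risk $0$ and MLTI has risk $\delta$.*

With $\mathrm{Beta}(2,2)$ weights, the worst-case loss is about $26\%$ even when $\kappa=1$. It tends to $100\%$ as $\kappa\to\infty$. The worst-case bias vanishes only if all the weight goes to a single parent almost surely.

### 4.3 Meta-Learning with Fewer Tasks

A bias could be acceptable if it always saved tasks. We now show that interpolation can also cost tasks. In this subsection $k=2$, the weight distribution is fixed, and encoders need not be regular.

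**A model with task-specific cues.** A task is an independent pair $(s,m)$. Here $s$ is uniform on the unit sphere of $\mathbb R^r$, and $m\sim\mathcal N(0,\frac MD I_D)$. Its examples are
$$
x=(u,v),\qquad y=s^\top u,\qquad v=y\,m+\xi,
$$
with independent $u\sim\mathcal N(0,I_r)$ and $\xi\sim\mathcal N(0,I_D)$. The block $u$ solves every task after adaptation. The block $v$ carries a noisy cue of strength about $M$, in a direction private to the task. In pose prediction, the analogue would be a marking that appears on only one object.

An encoder is a linear map of rank $w\ge r$, which we identify with its row space $U\subset\mathbb R^{r+D}$. Mixing inputs and mixing features are then the same operation. Within each original or mixed task all variables are centered Gaussian, so optimal heads are linear.

Let $Q$ be uniform on $n$ independent training tasks. Let $\mathcal R(U)\in[0,1]$ be the expected loss on a fresh task after exact adaptation. Predicting zero has risk $1$.

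**Lemma 2.** *If $n\ge r$, then almost surely every minimizer of $L_{\rm van}$ has $\mathcal R=0$. The same holds if interpolation is performed only within tasks.*

We now fix $r$ and $w$, and let
$$
n,M,D\to\infty,\qquad M/D\to0.\tag{2}
$$
Let $\hat U$ be any minimizer of $L_{\rm mix}$. All limits are in probability.

**Theorem 3.** *Assume (2), $r=w=1$, $\bar c_1>0$, and $n/M\to\tau\in(0,\infty]$. Put $\tau^*=\bar c_1/(1-\bar c_1)$.*

1. *If $\tau>\tau^*$, then $\mathcal R(\hat U)\to0$.*
2. *If $\tau<\tau^*$, then $\mathcal R(\hat U)\to1$. On the training tasks, $L_{\rm van}(\hat U)$ and $L_{\rm sh}(\hat U)$ both tend to $\tau/(1+\tau)$.*

Below the threshold, MLTI memorizes in the sense of Yin et al. (2020). It predicts on the training tasks equally well without adaptation, and it explains nothing on a new task. For $\mathrm{Beta}(2,2)$, the threshold is $n\approx0.35M$. Vanilla meta-learning needs one task.

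One might expect a wider encoder to keep the block $u$ alongside the cues. Instead, it spends almost all of its width elsewhere.

**Theorem 4.** *Assume (2), $w\ge r\ge3$, $0<\lambda_1<1$ almost surely, and $n/M\to0$. Then $L_{\rm mix}(\hat U)\to0$, while*
$$
\mathcal R(\hat U)\ \ge\ 1-\frac{1}{\bar c_1\,(r-2)}-o(1).
$$

The limiting bound does not depend on $w$. Given any $n\to\infty$ with $n=o(D)$, the choice $M=\sqrt{nD}$ meets the assumptions. Hence no guarantee of small test risk from $o(D)$ tasks can hold for MLTI uniformly over these models, although $r$ tasks suffice without cross-task interpolation.

Theorem 4 uses independent uniform parents, as does the analysis of Yao et al. (2022a). Drawing both parents from a small minibatch instead produces a constant fraction of within-task episodes. In this model, that amounts to an atom of $\lambda_1$ at $1$. Theorem 3 allows such an atom, but Theorem 4 does not.

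## 5 Related Work

One line of work studies memorization in meta-learning and counters it by regularization or augmentation (Yin et al., 2020; Rajendran et al., 2020). The closest analyses are those of Yao et al. (2022a) and Lee et al. (2022). Like Zhang et al. (2021), they combine a Taylor expansion with a Rademacher bound. Lee et al. also observe in experiments that mixing can hurt. Yao et al. (2022b) show that pairing examples with similar labels improves on within-task mixing in a nonlinear single-index model. Chidambaram et al. (2022) show that single-task mixup can fail to fit the original data. In contrast, within-task mixing is harmless in our linear examples, and the failure comes entirely from mixing different tasks. Interpolation across domains is known to promote invariant predictors (Yao et al., 2022c). For affine heads, the penalty $\Delta$ is a covariance-weighted form of the multi-task regularizer of Evgeniou and Pontil (2004).

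Another line of work concerns the information-theoretic central limit theorem. Brown (1982) proved, for Gaussians, that a function of a sum can be nearly additive only if it is nearly affine. Johnson and Barron (2004) extended this using Fisher information and Poincaré constants; see also Johnson (2020). Step 1 of our proof of Theorem 1 is a weighted vector form of their projection argument. That argument yields a slope that depends on the distributions being mixed. Step 2 produces one slope for all tasks, at exactly the cost needed for the optimal constant. Lemma 1 follows the $L^2$ method of Cordero-Erausquin, Fradelizi and Maurey (2004), who obtained its strongly log-concave upper bound when $\mathbb E\nabla G=0$. To our knowledge, the optimal multi-task constants and the separations in Theorems 2–4 are new.

## 6 Conclusion

On regular features, label-sharing interpolation charges a meta-learner for adapting, and we have determined the optimal constants in this charge. The charge causes a bias that unlimited tasks do not remove. In a linear Gaussian model, interpolation also makes memorization optimal where vanilla meta-learning recovers the correct representation. These are worst-case results for exact optimization, and they do not contradict the reported empirical gains of MLTI. They show that a guarantee of such gains needs assumptions beyond the existence of a shared representation.

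## Appendix A: Proofs

### A.1 Proof of Lemma 1

We omit the task index. For affine heads, $\operatorname{Var}G=\nabla G^\top\operatorname{Cov}(H)\nabla G$, and (1) is immediate.

For arbitrary heads, the function $(G-\mathbb EG)e^{-V}$ and its gradient are integrable. Integration by parts gives $\mathbb E\nabla G=\mathbb E[(G-\mathbb EG)\nabla V]$. For every unit vector $e$, Cauchy–Schwarz then gives
$$
(e^\top\mathbb E\nabla G)^2\le\operatorname{Var}G\cdot\mathbb E(e^\top\nabla V)^2\le\operatorname{Var}G.
$$
This proves the left inequality. Under the Poincaré assumption, the right inequality follows from $\mathbb E|\nabla G|^2=|\mathbb E\nabla G|^2+\operatorname{Var}\nabla G$.

It remains to treat $\nabla^2V\succeq I/\kappa$. For $\psi\in C_c^\infty$, put $\mathcal A\psi=\nabla V^\top\nabla\psi-\operatorname{tr}\nabla^2\psi$. We use three standard facts (Brascamp and Lieb, 1976; Cordero-Erausquin et al., 2004):

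- The Poincaré inequality $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2$ holds.
- $\mathbb E(\mathcal A\psi)^2=\mathbb E\|\nabla^2\psi\|_F^2+\mathbb E[\nabla\psi^\top\nabla^2V\,\nabla\psi]$.
- The functions $\mathcal A\psi$ are dense in the mean-zero subspace of $L^2(e^{-V})$.

Apply the first fact to each coordinate of $\nabla\psi$, and insert the result into the second:
$$
\mathbb E(\mathcal A\psi)^2\ge\kappa^{-1}\big(2\operatorname{Var}\nabla\psi+|\mathbb E\nabla\psi|^2\big).
$$
The third fact and integration by parts give
$$
\operatorname{Var}G=\sup_\psi\big\{2\,\mathbb E[\nabla G^\top\nabla\psi]-\mathbb E(\mathcal A\psi)^2\big\}.
$$
Split both gradients into their means and centered parts. By completing squares, the means contribute at most $\kappa|\mathbb E\nabla G|^2$, and the centered parts at most $\frac\kappa2\operatorname{Var}\nabla G$. ∎

### A.2 Proof of Theorem 1

Discard parents of zero weight. Let $f_i$ be the optimal head of task $i$, and put $Z=\sum_la_lH_l$.

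The residual $Y-f_i(H)$ is centered and orthogonal to every square-integrable head in $\mathcal G$. By independence, $\sum_la_l(Y_l-f_{i_l}(H_l))$ is orthogonal to $g(Z)-\sum_la_lf_{i_l}(H_l)$ for every $g\in\mathcal G$ of finite loss. Writing $\mathbf i=(i_1,\dots,i_k)$, we obtain
$$
L_\lambda-L_{\rm van}=\mathbb E_{\mathbf i}\inf_g\mathcal E_{\mathbf i}(g),\qquad \mathcal E_{\mathbf i}(g)=\mathbb E\Big(g(Z)-\sum_la_lf_{i_l}(H_l)\Big)^2 .
$$
The same orthogonality gives
$$
\Delta=\min_\phi\mathbb E_{i\sim Q}\operatorname{Var}_i\big(f_i(H)-\phi^\top H\big).\tag{3}
$$

**Lower bound.** Choose any head $g_{\mathbf i}$ of finite loss for each of the finitely many tuples. For arbitrary heads we may take $g_{\mathbf i}\in C_c^\infty$, since these functions are dense in $L^2$ of the law of $Z$. Define
$$
G_{\mathbf i,l}(x)=a_l^{-1}\,\mathbb E\,g_{\mathbf i}\Big(a_lx+\sum_{l'\ne l}a_{l'}H_{l'}\Big),\qquad A_{\mathbf i}=\mathbb E\nabla g_{\mathbf i}(Z).
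$$
Then $\mathbb E\nabla G_{\mathbf i,l}(H_l)=A_{\mathbf i}$ for every $l$. Lemma 1 applies to these functions and to all other partial averages of $g_{\mathbf i}$ below.

*Step 1: decomposition over examples.* Fix $\mathbf i$ and suppress it. A square-integrable function of independent variables is an orthogonal sum of Hoeffding components, indexed by subsets of the variables (Efron and Stein, 1981). For $g(Z)-\sum_la_lf_{i_l}(H_l)$, the first-order components are the centered versions of $a_l(G_l-f_{i_l})$. The second-order components are
$$
R_{ll'}(x,x')=\mathbb E[g(Z)\mid H_l=x,H_{l'}=x']-a_lG_l(x)-a_{l'}G_{l'}(x')+\mathbb Eg(Z).
$$
For fixed $x$,
$$
\mathbb E\,\nabla_{x'}R_{ll'}(x,H_{l'})=a_{l'}\big(\nabla G_l(x)-A\big).
$$
Apply the left inequality of (1) in $x'$, and average over $x=H_l$. This gives $\mathbb ER_{ll'}^2\ge p_{l'}\operatorname{Var}_{i_l}\nabla G_l$. Summing over ordered pairs counts each component twice. Dropping the components of all other orders, we get
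$$
\mathcal E_{\mathbf i}(g_{\mathbf i})\ge\sum_l\Big[p_l\operatorname{Var}_{i_l}(G_{\mathbf i,l}-f_{i_l})+\frac{1-p_l}{2}\operatorname{Var}_{i_l}\nabla G_{\mathbf i,l}\Big].\tag{4}
$$

*Step 2: decomposition over tasks.* Average over the other parents, and set
$$
\bar G_{i,l}=\mathbb E[G_{\mathbf i,l}\mid i_l=i],\qquad \bar A_{i,l}=\mathbb E[A_{\mathbf i}\mid i_l=i],
$$
$$
\phi=\mathbb E_{\mathbf i}A_{\mathbf i},\qquad \nu_l=\mathbb E_{i\sim Q}|\bar A_{i,l}-\phi|^2 .
$$
Conditionally on $i_l=i$, the mean of $\operatorname{Var}_i(G_{\mathbf i,l}-f_i)$ equals $\operatorname{Var}_i(\bar G_{i,l}-f_i)$ plus the mean of $\operatorname{Var}_i(G_{\mathbf i,l}-\bar G_{i,l})$. By (1), this last variance is at least $|A_{\mathbf i}-\bar A_{i,l}|^2$.

The indices are independent, so the Hoeffding decomposition of $A_{\mathbf i}$ gives
$$
\mathbb E_{\mathbf i}|A_{\mathbf i}-\bar A_{i_l,l}|^2\ge\sum_{l'\ne l}\nu_{l'}.
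$$
Moreover, $\sum_lp_l\sum_{l'\ne l}\nu_{l'}=\sum_l(1-p_l)\nu_l$. Now average (4), using Jensen's inequality on its gradient term:
$$
\mathbb E_{\mathbf i}\mathcal E_{\mathbf i}(g_{\mathbf i})\ge\sum_l\mathbb E_{i\sim Q}\Big[p_l\operatorname{Var}_i(\bar G_{i,l}-f_i)+(1-p_l)\Big(|\bar A_{i,l}-\phi|^2+\tfrac12\operatorname{Var}_i\nabla\bar G_{i,l}\Big)\Big].
$$

*Step 3: comparison with the shared head.* The function $\bar G_{i,l}(x)-\phi^\top x$ has mean gradient $\bar A_{i,l}-\phi$ in task $i$. By the right inequality of (1), the expression multiplying $1-p_l$ is at least $\kappa^{-1}\operatorname{Var}_i(\bar G_{i,l}-\phi^\top H)$.

Every seminorm satisfies $\alpha\|F\|^2+\alpha'\|F'\|^2\ge\frac{\alpha\alpha'}{\alpha+\alpha'}\|F-F'\|^2$ for $\alpha>0$ and $\alpha'\ge0$. Use this with $\alpha=p_l$ and $\alpha'=(1-p_l)/\kappa$. By (3),
$$
\mathbb E_{\mathbf i}\mathcal E_{\mathbf i}(g_{\mathbf i})\ge c_\kappa(\lambda)\,\mathbb E_{i\sim Q}\operatorname{Var}_i(f_i-\phi^\top H)\ge c_\kappa(\lambda)\Delta .
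$$

**Upper bounds.** Let $\phi^*$ attain $L_{\rm sh}$. The head with slope $\phi^*$ and the best offset has mixed loss $\sum_lp_l\operatorname{Var}_{i_l}(Y-\phi^{*\top}H)$. Averaging gives $L_\lambda\le L_{\rm sh}$.

For affine heads, write the slope of $f_i$ as $\phi^*+\omega_i$, and let $\Sigma_i=\operatorname{Cov}_i(H)$. Let $\bar\omega$ and $\bar\Sigma$ be their averages under $Q$, and write $|\omega|_\Sigma^2=\omega^\top\Sigma\omega$. By (3) and its normal equation,
$$
\Delta=\mathbb E_{i\sim Q}|\omega_i|_{\Sigma_i}^2,\qquad \mathbb E_{i\sim Q}\Sigma_i\omega_i=0 .
$$
Put $\eta_l=p_l/(p_l+\kappa(1-p_l))$ and $\mu=\sum_lp_l\eta_l$. For the tuple $\mathbf i$, use the best offset and the slope
$$
\phi^*+\mu\bar\omega+\sum_l\eta_l(\omega_{i_l}-\bar\omega).
$$
A slope $\phi^*+\omega$ has excess loss $\sum_lp_l|\omega-\omega_{i_l}|^2_{\Sigma_{i_l}}$. Independence and the normal equation remove the cross terms, so the mean excess loss is
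$$
\sum_lp_l(1-\eta_l)^2\Delta+\sum_lp_l(\eta_l-\mu)^2|\bar\omega|_{\bar\Sigma}^2+\sum_l(1-p_l)\eta_l^2\,\mathbb E_{i\sim Q}|\omega_i-\bar\omega|_{\bar\Sigma}^2 .
$$
Since the $\eta_l$ are nonnegative,
$$
\sum_lp_l(\eta_l-\mu)^2=\sum_{l<l'}p_lp_{l'}(\eta_l-\eta_{l'})^2\le\sum_lp_l(1-p_l)\eta_l^2\le\sum_l(1-p_l)\eta_l^2 .
$$
The last two terms of the mean excess loss therefore sum to at most $\sum_l(1-p_l)\eta_l^2\,\mathbb E_{i\sim Q}|\omega_i|^2_{\bar\Sigma}$. As $\bar\Sigma\preceq\kappa\Sigma_i$, we conclude that
$$
L_\lambda-L_{\rm van}\le\sum_l\big[p_l(1-\eta_l)^2+\kappa(1-p_l)\eta_l^2\big]\Delta=c_{1/\kappa}(\lambda)\Delta .
$$

**Optimality.** Let $t\in\{\kappa,1/\kappa\}$, and take $n$ equally likely tasks. In task $i$, let
$$
H\sim\mathcal N\big(0,I_n+(t-1)e_ie_i^\top\big),\qquad Y=e_i^\top H/\sqrt t .
$$
These features are $\kappa$-regular for both head classes, optimal heads are linear, and $L_{\rm van}=0$.

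For distinct parents, the mixed least-squares problem separates over coordinates. Coordinate $i_l$ contributes
$$
\min_{z\in\mathbb R}\ p_l(1-\sqrt t\,z)^2+(1-p_l)z^2=\frac{p_l(1-p_l)}{t\,p_l+1-p_l}.
$$
Parents repeat with probability at most $k^2/n$, and all optimal losses lie in $[0,1]$. Hence
$$
|L_\lambda-c_t(\lambda)|\le k^2/n.\tag{5}
$$
The same calculation with $n$ equal weights gives $\Delta=L_{\rm sh}=(n-1)/(n-1+t)$. Letting $n\to\infty$ proves that both constants are optimal. ∎

### A.3 Proof of Theorem 2

The slope zero shows that $L_{\rm sh}\le1$. For every $h\in\mathcal H$, Theorem 1 therefore gives
$$
L_{\rm van}(\hat h)\le L_{\rm mix}(\hat h)\le L_{\rm mix}(h)\le L_{\rm van}(h)+\bar c_{1/\kappa}\big(1-L_{\rm van}(h)\big).
$$
This is the stated inequality.

For optimality, take the example in (5) with $t=1/\kappa$. Its encoder has $L_{\rm van}=0$, and it has $L_{\rm mix}>\delta$ once $n$ is large. Append to the input the coordinate $H'=\sqrt{1-\delta}\,Y+\sqrt\delta\,\xi$, where $\xi$ is an independent standard normal. Let the second encoder return $H'$.

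The pair $(H',Y)$ has the same Gaussian law in every task. The second encoder is thus $1$-regular, with $L_{\rm van}=L_{\rm mix}=L_{\rm sh}=\delta$. Vanilla meta-learning selects the first encoder, and MLTI selects the second. ∎

### A.4 Proof of Lemma 2

In task $(s,m)$, the linear predictor $\phi=(\theta,b)\in\mathbb R^r\times\mathbb R^D$ has loss
$$
\ell_{s,m}(\phi)=|\theta-(1-b^\top m)s|^2+|b|^2.\tag{6}
$$
Write $\ell_i$ for the loss in training task $i$, and set $p=p_1$, $q=p_2$. The mixed task $(i,j)$ has optimal loss
$$
\ell_{ij}=\min_{\phi\in U}\ p\,\ell_i(\phi)+q\,\ell_j(\phi).\tag{7}
$$
These quadratics are strictly convex. The objectives are therefore continuous on the compact set of $w$-dimensional subspaces, and minimizers exist.

The loss (6) vanishes exactly at $(s,0)$. Hence $L_{\rm van}(U)=0$ if and only if $U$ contains every $(s_i,0)$, which is feasible because $w\ge r$. For $n\ge r$, the $s_i$ span $\mathbb R^r$ almost surely. Every minimizer then contains $\mathbb R^r\times\{0\}$ and has zero test risk. Setting $j=i$ in (7) gives the vanilla objective again. ∎

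### A.5 Two Estimates for the Gaussian Model

**Test risk.** Let $S(U)=\operatorname{tr}(P_UP_*)$, where $P_U$ and $P_*$ are the orthogonal projections onto $U$ and $\mathbb R^r\times\{0\}$. We claim that, uniformly in $U$,
$$
\mathcal R(U)=1-S(U)/r+o(1).\tag{8}
$$
For a fresh task, let $\zeta$ be the length of the projection of $m$ onto $\{b:(\theta,b)\in U\}$. Then $\mathbb E\zeta^2\le wM/D\to0$. For $\phi\in U$, equation (6) gives
$$
\Big|\sqrt{\ell_{s,m}(\phi)}-|\phi-(s,0)|\Big|\le|b^\top m|\le\zeta\,|\phi-(s,0)|.
$$
The squared distance from $(s,0)$ to $U$ is at most $1$, so it differs from $\min_U\ell_{s,m}$ by at most $2\zeta+\zeta^2$. Its mean is $1-S(U)/r$, which proves (8).

**Training cues.** Let $\langle\cdot\rangle$ denote the average over training tasks, or over ordered pairs of them. Let $B$ be the matrix with rows $m_i^\top$, and put $\hat\tau=n/\|B\|_{\rm op}^2$. Then
$$
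\langle(b^\top m_i)^2\rangle\le|b|^2/\hat\tau\quad\text{for all }b,\qquad |\langle m_i\rangle|^2\le1/\hat\tau.\tag{9}
$$
With probability at least $1-2e^{-n/2}$, all singular values of an $n\times D$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt D$ (Davidson and Szarek, 2001). We work on this event.

Under (2), if $n/M\to\infty$, then $\hat\tau\ge(\sqrt{M/n}+2\sqrt{M/D})^{-2}\to\infty$. If $n=O(M)$, then $\|BB^\top/M-I\|_{\rm op}\to0$ and $\hat\tau\sim n/M$. In the latter case, the linear map $b(t)=B^\top(BB^\top)^{-1}t$ satisfies, uniformly in $t\in\mathbb R^n$,
$$
b(t)^\top m_i=t_i,\qquad |b(t)|^2\le(1+o(1))\,\hat\tau\,\langle t_i^2\rangle.\tag{10}
$$

Finally, $r$ is fixed, so we may take the $s_i$ from one infinite i.i.d. sequence. We fix a realization whose empirical law converges weakly to the uniform law, as holds almost surely.

### A.6 Proof of Theorem 3

Write $c=\bar c_1=\overline{\mathbb E}[2pq]$ and $\hat\gamma=\hat\tau/(1+\hat\tau)$. Then $\hat\gamma\to\gamma=\tau/(1+\tau)\in(0,1]$, with $\gamma=1$ when $\tau=\infty$. The conditions $\tau>\tau^*$ and $\tau<\tau^*$ are equivalent to $\gamma>c$ and $\gamma<c$.

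Let $(\theta,b)$ span $U$. Put $z_i=\theta s_i+b^\top m_i$ and $\sigma=|b|$. In task $i$, the feature is $z_iy+b^\top\xi$. Rescale so that $\langle z_i^2\rangle+\sigma^2=1$. Scalar regression gives
$$
\ell_{ij}=\frac{pq(z_i-z_j)^2+\sigma^2}{d_{ij}},\qquad d_{ij}=pz_i^2+qz_j^2+\sigma^2>0,\qquad\langle d_{ij}\rangle=1.\tag{11}
$$

**A lower bound for every encoder.** Set $\beta=\langle z_is_i\rangle$, $\bar z=\langle z_i\rangle$ and $\bar s=\langle s_i\rangle$. Then $|\beta|\le1$, $|\bar z|\le1$ and $\bar s\to0$. Since $s_i^2=1$,
$$
\langle d_{ij}(s_i-s_j)^2\rangle=2-2\bar s\,\langle(z_i^2+\sigma^2)s_i\rangle\le2(1+|\bar s|).
$$
Also $\langle(z_i-z_j)(s_i-s_j)\rangle=2(\beta-\bar z\bar s)$. By Cauchy–Schwarz,
$$
\Big\langle\frac{(z_i-z_j)^2}{d_{ij}}\Big\rangle\ge\frac{2(\beta-\bar z\bar s)^2}{1+|\bar s|}\ge2\beta^2-o(1),
$$
uniformly in $U$ and $p$. Jensen's inequality gives $\langle1/d_{ij}\rangle\ge1$.

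Next, (9) gives
$$
1-\sigma^2-\beta^2+(\theta-\beta)^2=\langle(z_i-\theta s_i)^2\rangle\le\sigma^2/\hat\tau .
$$
Combining these estimates,
$$
L_{\rm mix}(U)+o(1)\ \ge\ c\beta^2+\sigma^2\ \ge\ c\beta^2+\hat\gamma(1-\beta^2)+\hat\gamma(\theta-\beta)^2.\tag{12}
$$
We now apply (12) to $\hat U$, noting that $S(\hat U)=\theta^2/(\theta^2+\sigma^2)$.

**Above the threshold.** By (11), the encoder $(1,0)$ has loss $c(1-\bar s^2)\le c$. Since $\gamma>c$, inequality (12) forces $\beta^2\to1$, $\theta-\beta\to0$ and $\sigma\to0$. Thus $S(\hat U)\to1$, and (8) gives $\mathcal R(\hat U)\to0$.

**Below the threshold.** By (10) and (11), the encoder $(0,b(\mathbf 1))$ has loss at most $\gamma+o(1)$. Since $0<\gamma<c$, inequality (12) forces
$$
\beta\to0,\qquad\theta\to0,\qquad\sigma^2\to\gamma,\qquad L_{\rm mix}(\hat U)\to\gamma .
$$
Thus $S(\hat U)\to0$ and $\mathcal R(\hat U)\to1$.

It remains to compute the training losses. Cauchy–Schwarz in (11) gives
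$$
L_{\rm mix}\ge\sigma^2+\tfrac c2\langle|z_i-z_j|\rangle^2 .
$$
Hence $\langle|z_i-\bar z|\rangle\le\langle|z_i-z_j|\rangle\to0$. The function $\sigma^2/d_{ij}$ is $(1/\sigma)$-Lipschitz in each of $z_i$ and $z_j$, so
$$
L_{\rm mix}\ge\frac{\sigma^2}{\bar z^2+\sigma^2}-o(1).
$$
As $\bar z^2+\sigma^2\le1$, this forces $\bar z^2\to1-\gamma$. The shared slope $\bar z$ has loss $1-\bar z^2$, and therefore
$$
\sigma^2\le\Big\langle\frac{\sigma^2}{z_i^2+\sigma^2}\Big\rangle=L_{\rm van}\le L_{\rm sh}\le1-\bar z^2 .
$$
Both ends tend to $\gamma$. ∎

### A.7 Proof of Theorem 4

Again write $c=\bar c_1>0$. Here $\hat\tau\to0$. Let $\mathbf E=\overline{\mathbb E}\langle\cdot\rangle$ average over the weights and both parents.

**Step 1: an encoder that uses only cues.** Partition the training tasks into $w$ groups, each of size $n/w+O(1)$. Take the span of the vectors $(0,b(\mathbf 1_J))$, where $J$ ranges over the groups.

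For parents in groups $J$ and $J'$, use the predictor $(0,b(\mathbf 1_{J\cup J'}))$. By (6) and (10), its loss is at most $(1+o(1))\hat\tau/w$ if $J=J'$, and at most twice that otherwise. The groups coincide with probability $1/w+o(1)$. Consequently,
$$
L_{\rm mix}(\hat U)\le(1+o(1))\,\hat\tau\,\frac{2w-1}{w^2}\to0.\tag{13}
$$

**Step 2: the minimizer must read the cues.** For each $(i,j,\lambda)$, let $(\theta,b)\in\hat U$ attain (7). Put
$$
\epsilon_i=1-b^\top m_i,\quad\epsilon_j=1-b^\top m_j,\quad\chi=s_i^\top s_j,\quad\eta=pq(1-\chi^2).
$$
Then $\ell_{ij}=|b|^2+p|\theta-\epsilon_is_i|^2+q|\theta-\epsilon_js_j|^2$. Minimizing this expression freely over $\theta$ gives
$$
\ell_{ij}\ge pq\,|\epsilon_is_i-\epsilon_js_j|^2\ge pq(1-|\chi|)(\epsilon_i^2+\epsilon_j^2).\tag{14}
$$
Minimizing it freely over $\epsilon_i$ and $\epsilon_j$ instead gives
$$
\ell_{ij}\ge|b|^2+\theta^\top(I-ps_is_i^\top-qs_js_j^\top)\theta\ge|b|^2+\eta|\theta|^2.\tag{15}
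$$
For the last inequality, the two largest eigenvalues of $ps_is_i^\top+qs_js_j^\top$ have sum $1$ and product $\eta$. The largest is therefore at most $1-\eta$.

Under $\mathbf E$, the law of $pq(1-|\chi|)$ converges weakly to a law with no atom at zero. By (13) and (14), $\epsilon_i$ and $\epsilon_j$ tend to zero in $\mathbf E$-probability. Thus
$$
\mathbf E\,|b^\top(m_i+m_j)|=\mathbf E\,|2-\epsilon_i-\epsilon_j|\ge2-o(1).\tag{16}
$$

**Step 3: the cost of keeping the relevant block.** Diagonalize the quadratic form $|\theta|^2$ on $\hat U$. This gives an orthonormal basis $(\theta_l,b_l)$, $l=1,\dots,w$, in which the $\theta_l$ are mutually orthogonal. The $b_l$ are then mutually orthogonal too.

Put $\rho_l=|\theta_l|^2$, so that $S:=S(\hat U)=\sum_l\rho_l$. Write $b_l=\sqrt{1-\rho_l}\,\hat b_l$ with orthonormal $\hat b_l\in\mathbb R^D$, completing the family arbitrarily where $\rho_l=1$. Let $t_{li}=\hat b_l^\top m_i$.

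If $(\theta,b)$ has coordinates $\alpha_l$ in this basis, then
$$
|b|^2+\eta|\theta|^2=\sum_l\alpha_l^2(1-\rho_l+\eta\rho_l),\qquad b^\top(m_i+m_j)=\sum_l\alpha_l\sqrt{1-\rho_l}\,(t_{li}+t_{lj}).
$$
For $\rho,\eta\in[0,1]$ we have $1-\rho\le(1-\rho+\eta\rho)(1-\eta\rho)$. Cauchy–Schwarz and (15) therefore give
$$
|b^\top(m_i+m_j)|^2\le\ell_{ij}K_{ij},\qquad K_{ij}=\sum_l(1-\eta\rho_l)(t_{li}+t_{lj})^2.\tag{17}
$$

We now bound $\mathbf EK_{ij}$. By (9), $\langle t_{li}^2\rangle\le1/\hat\tau$ and $\sum_l\langle t_{li}\rangle^2\le1/\hat\tau$. Since $\langle s_js_j^\top\rangle\to I/r$, we also have
$$
\langle\chi^2(t_{li}+t_{lj})^2\rangle\le4\langle\chi^2t_{li}^2\rangle\le\frac{4/r+o(1)}{\hat\tau}.
$$
Using $\overline{\mathbb E}[pq]=c/2$, we obtain
$$
\begin{aligned}
\mathbf EK_{ij}&=\sum_l\Big[(2-c\rho_l)\big(\langle t_{li}^2\rangle+\langle t_{li}\rangle^2\big)+\frac{c\rho_l}{2}\langle\chi^2(t_{li}+t_{lj})^2\rangle\Big]\\
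&\le\frac{2w+2-c(1-2/r)S+o(1)}{\hat\tau}.
\end{aligned}
$$

Finally, (16), (17) and Cauchy–Schwarz give $4-o(1)\le\mathbf E\ell_{ij}\cdot\mathbf EK_{ij}$. Since $\mathbf E\ell_{ij}=L_{\rm mix}(\hat U)$, inserting (13) yields
$$
2w+1<\frac{4w^2}{2w-1}\le2w+2-c(1-2/r)S+o(1).
$$
Hence $S/r\le1/(c(r-2))+o(1)$, and (8) completes the proof. ∎
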